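\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bh}{\widehat{\beta}^{\,n}_{lts}}
\newcommand{\bl}{\beta_{lts}}
\newcommand{\thn}{\widehat{\theta}_n}
\newcommand{\ep}{\varepsilon}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pend}{\hfill$\square$\par\medskip}

\begin{document}

\title{An elementary proof of the asymptotic normality\\ of the least trimmed squares estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the strong consistency and asymptotic normality of the least trimmed squares (LTS) regression estimator. The carriers are random and need only second moments. The errors may be asymmetric, heteroscedastic and without moments, and the parameter ranges over all of $\R^p$. The proof applies convexity and Chebyshev's inequality at a scale chosen by the estimator itself. It needs no empirical process theory and no separate proof of the root-$n$ rate.

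Zuo (2022) stated the limit theorem in this generality, but that statement is false, already for Gaussian data. We prove it with the correct covariance matrix, under three conditions on the population objective: a unique minimizer, a second-order expansion, and a nonsingular second derivative. We show that none of the three can be omitted.

\bigskip
\noindent\textbf{AMS 2000 Classification:} Primary 62J05, 62F12; Secondary 62F35.

\medskip
\noindent\textbf{Key words and phrases:} trimmed squares, convexity lemma, strong consistency, asymptotic normality.

\medskip
\noindent\textbf{Running title:} Elementary asymptotics for the LTS.
\end{abstract}

\section{Introduction}

Let $(x_i^\top,y_i)^\top$, $1\le i\le n$, be independent copies of a random vector $(x^\top,y)^\top$, with $x\in\R^{p-1}$ and $y\in\R$. Put $w=(1,x^\top)^\top$. The linear regression model is
\begin{equation}\label{model}
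y=w^\top\beta_0+e,
\end{equation}
and a coefficient vector $\beta$ leaves the residual $r(\beta)=y-w^\top\beta$. Least squares (LS) minimizes $\sum_i r_i(\beta)^2$, and one bad observation can ruin it. The \emph{least trimmed squares} (LTS) estimator of Rousseeuw (1984) keeps only the $h$ smallest of the ordered squared residuals $r^2_{1:n}\le\dots\le r^2_{n:n}$:
\begin{equation}\label{lts}
\bh\in\arg\min_{\beta\in\R^p}O_n(\beta),\qquad O_n(\beta)=\frac1n\sum_{i=1}^h r^2_{i:n}(\beta).
\end{equation}
Here $h=\lfloor\alpha n\rfloor+1$ for a fixed $\alpha\in(0,1)$.

For the limit law in the location case, see Butler (1982) and Rousseeuw and Leroy (1987) (RL87). H\"ossjer (1994) covered regression with symmetric unimodal errors through rank statistics. V\'i\v{s}ek (2006a, b, c) (V06) treated non-random carriers in three articles, one each for consistency, the rate, and normality. \v{C}\'i\v{z}ek (2004, 2008) (C04, C08) treated mixing observations and nonlinear models.

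The shortest earlier method that we know was developed for two relatives of the LTS: trimmed $k$-means, by Garc\'ia-Escudero, Gordaliza and Matr\'an (1999) (GGM99), and the minimum covariance determinant, by Cator and Lopuha\"a (2012) (CL12). It makes the trimming threshold an extra parameter and linearizes a system of discontinuous estimating equations. The hard step, control of the remainder, is passed to empirical process theory.

Zuo (2022) (Z22) applied empirical process theory to the LTS at a general distribution of $(x^\top,y)$. Let $\bl$ be the population LTS, let $r_*=r(\bl)$, let $q$ be the $\alpha$th quantile of $r_*^2$, and put
\[
J=\mathbf 1(r_*^2\le q),\qquad \nabla=-2r_*wJ,\qquad V_0=2E(ww^\top J).
\]
The main theorem of Z22 (Theorem 3.2 there) asserts that
\begin{equation}\label{zuo}
\sqrt n\,(\bh-\bl)\stackrel{d}{\longrightarrow}N\big(0,\,V_0^{-1}\mathrm{Cov}(\nabla)V_0^{-1}\big).
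\end{equation}
It assumes that $r(\beta)^2$ has a density (A0), that any $h$ of the $w_i$ span $\R^p$ (A1), that the density is positive near its $\alpha$th quantile (A2), that $E\|x\|^2<\infty$, and that $V_0$ and its analogues at nearby $\beta$ are invertible.

\emph{Assertion \eqref{zuo} is false.} For Gaussian data it would make the LTS more efficient than LS. Two terms are lost in its derivation. Lemma 2.2 of Z22 differentiates an indicator under the integral sign, and so misses a boundary term in the second derivative. Section 3.1 of Z22 replaces the sample threshold by the population one, which matters when the errors are asymmetric. We therefore prove a corrected theorem. It keeps the generality of Z22, except that the uniqueness, smoothness and nondegeneracy that Z22 draws from its Lemma 2.2 become hypotheses. The contributions are
\begin{itemize}
\item[(a)] a self-contained proof of asymptotic normality that uses no VC classes, entropy bounds, chaining, or expansions of sample quantiles;
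\item[(b)] the correct covariance matrix without symmetry or independence, and, for smooth objectives, a necessary and sufficient condition for the root-$n$ rate;
\item[(c)] examples showing that \eqref{zuo} fails and that none of the added hypotheses can be omitted.
\end{itemize}

Section~\ref{s2} writes the LTS in terms of a loss that is a quadratic minus a convex function. Section~\ref{s3} gives consistency and normality. Section~\ref{s4} evaluates the covariance and presents the examples; the main proof does not depend on it. Section~\ref{s5} concludes, and the Appendix contains the proofs.

\section{Definition and Properties of the LTS}\label{s2}

\subsection{Definition}

Write $P$ for the law of $(x^\top,y)$, $P_n$ for the empirical measure, and $Pf$, $P_nf$ for integrals. Put $\alpha_n=h/n$, so that $0<\alpha_n-\alpha\le1/n$. Model \eqref{model} is not needed until Section~\ref{s4}. With $Q_\beta(s)=\inf\{t:P(r(\beta)^2\le t)\ge s\}$, the population objective is
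\[
O(\beta)=\int_0^\alpha Q_\beta(s)\,ds .
\]
Under (A0) this equals $E[r(\beta)^2\mathbf 1(r(\beta)^2\le Q_\beta(\alpha))]$, the objective of Z22.

We now let the threshold vary freely. For $\theta=(\beta,t)\in\R^{p+1}$ put
\[
m_\theta=\min\{r(\beta)^2,t\}-(1-\alpha)t,\qquad L(\theta)=Pm_\theta,\qquad L_n(\theta)=P_nm_\theta+(\alpha_n-\alpha)t .
\]
In $L(\beta,t)=\int_0^1\min\{Q_\beta(s),t\}\,ds-(1-\alpha)t$, bound the minimum by $Q_\beta(s)$ for $s\le\alpha$ and by $t$ for $s>\alpha$. This shows that
\begin{equation}\label{max}
O(\beta)=\max_tL(\beta,t),\quad\text{and the maximum is attained at } t=Q_\beta(\alpha).
\end{equation}
Identity \eqref{max} is the lower-tail form of the formula of Rockafellar and Uryasev (2000) for conditional value-at-risk.

\subsection{Properties in the empirical case}

Let $\thn=(\bh,\widehat t_n)$, where $\widehat t_n=r^2_{h:n}(\bh)$, and let $K_n=P_n\|w\|^2$. One inequality takes the place of the estimating equations.

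\hd{Lemma 2.1} For every sample, $O_n$ has a minimizer. Every minimizer satisfies
\begin{equation}\label{stat}
L_n(\thn+v)-L_n(\thn)\le K_n\|v\|^2\qquad\text{for all } v\in\R^{p+1}.
\end{equation}

\hd{Proof:} The LTS is an LS fit to the observations that it keeps. See the Appendix. \pend

\hd{Remarks 2.1}

\textbf{(a)} Ties and rank deficiency are allowed. From now on $\bh$ is any measurable choice of minimizer, for instance the minimum-norm LS fit to the first optimal $h$-subset in a fixed ordering.

\textbf{(b)} The description of the LTS by subsets is standard. It underlies the concentration step of Rousseeuw and Van Driessen (2006) (RVD06). \pend

\subsection{Properties in the population case}

Recall $r_*$, $q$, $J$ and $\nabla$ from the Introduction, and put $\theta_*=(\bl,q)$. We use the following assumptions.
\begin{itemize}
\item[\textbf{(B1)}] $E\|x\|^2<\infty$, and $P(w^\top u=0)<\alpha$ for every $u\ne0$.
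\item[\textbf{(B2)}] $O$ has a unique minimizer $\bl$, and $r_*^2$ has a density that is positive near $q$.
\item[\textbf{(B3)}] As $v\to0$,
\[
L(\theta_*+v)=L(\theta_*)+\tfrac12v^\top Hv+o(\|v\|^2),\qquad H=\begin{pmatrix}A&b\\ b^\top&-g\end{pmatrix},
\]
for a symmetric $p\times p$ matrix $A$, a vector $b\in\R^p$ and a number $g>0$.
\end{itemize}
Define
\[
V=A+\frac{bb^\top}{g},\qquad \psi=\begin{pmatrix}\nabla\\ \alpha-J\end{pmatrix},\qquad R_v=m_{\theta_*+v}-m_{\theta_*}-\psi^\top v .
\]

\hd{Lemma 2.2} Assume (B1) and (B2). Then
\begin{itemize}
\item[(i)] $P\|\psi\|^2<\infty$ and $P\psi=0$;
\item[(ii)] $PR_v^2=o(\|v\|^2)$ as $v\to0$;
\item[(iii)] for each $(x^\top,y)$, the function $v\mapsto\|w\|^2\|v\|^2-R_v$ is convex.
\end{itemize}

\hd{Proof:} The truncated square is Lipschitz, and $\min\{r^2,t\}=r^2-(r^2-t)_+$. See the Appendix. \pend

\hd{Remarks 2.2}

\textbf{(a)} If (A1) holds almost surely, then $P(w^\top u=0)=0$ for $u\ne0$. So the hypotheses of Z22 imply (B1). The density condition in (B2) is (A0) and (A2) at the single point $\bl$.

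\textbf{(b)} By Lemma 2.2, $L$ has gradient zero at $\theta_*$, so (B3) only asks for a second-order term. Since $\partial_tL(\bl,t)=\alpha-P(r_*^2\le t)$, the number $g$ plays the part of the density of $r_*^2$ at $q$, and $g>0$ corresponds to (A2). Theorem 4.1 verifies (B3) from a condition on the conditional density.

\textbf{(c)} $V$ is the second derivative of $O$ at $\bl$, which is what $V_0$ was meant to be. Indeed, for large $C$ and small $a\neq0$, (B3) gives $L(\bl+a,q\pm C\|a\|)<L(\bl+a,q)$. As $L$ is concave in $t$, the maximum in \eqref{max} lies in $|t-q|\le C\|a\|$. Maximizing the quadratic there gives $O(\bl+a)=O(\bl)+\frac12a^\top Va+o(\|a\|^2)$. Assumption (B3) asks for such an expansion jointly in $\beta$ and $t$. The mixed derivative $b$ enters the limit law. \pend

\section{Asymptotic properties}\label{s3}

\subsection{Strong consistency}

Z22 argues through a Glivenko--Cantelli theorem on a compact parameter set. Weak convergence of $P_n$ is enough, and it also keeps the estimator bounded. CL12 likewise obtain consistency from continuity of their functional.

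\hd{Theorem 3.1} Under (B1) and (B2), $\thn\to\theta_*$ almost surely.

\hd{Proof:} Weak convergence of laws gives convergence of quantile functions. See the Appendix. \pend

\subsection{Root-$n$ consistency and asymptotic normality}

We need the convexity lemma of Andersen and Gill (1982) and Pollard (1991). Its short standard proof is included in the Appendix.

\hd{Lemma 3.1} Let $\lambda_n$ be random convex functions on $\R^k$, and let $\lambda$ be a non-random continuous function. If $\lambda_n(u)\to\lambda(u)$ in probability for each $u$, then $\sup_{\|u\|\le2}|\lambda_n(u)-\lambda(u)|\to0$ in probability.

\medskip
For a convex criterion one applies this lemma at the scale $n^{-1/2}$, and convexity confines the minimizer to that scale; see Hjort and Pollard (1993) (HP93). The LTS criterion is not convex, so we let the data choose the scale from
\[
\mathcal D_n=\{2^jn^{-1/2}: j=0,1,2,\dots\}.
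\]

\hd{Lemma 3.2} Assume (B1)--(B3). Let $\delta_n$ be random elements of $\mathcal D_n$, depending on the data in any way, with $\delta_n\to0$ in probability. Then
\[
\ep_n:=\sup_{\|u\|\le2}\big|\delta_n^{-2}P_nR_{\delta_nu}-\tfrac12u^\top Hu\big|\to0\quad\text{in probability}.
\]

\hd{Proof:} Over $\mathcal D_n$ the Chebyshev bounds form a geometric series. See the Appendix. \pend

\hd{Theorem 3.2} Assume (B1)--(B3), and put
\[
\xi=-\nabla+(J-\alpha)\frac bg,\qquad \Gamma=P(\nabla\nabla^\top)+\alpha(1-\alpha)\frac{bb^\top}{g^2}.
\]
\begin{itemize}
\item[(i)] If $V$ is nonsingular, then
\[
\sqrt n\,(\bh-\bl)=V^{-1}\sqrt n\,P_n\xi+o_p(1)\stackrel{d}{\longrightarrow}N\big(0,\,V^{-1}\Gamma V^{-1}\big).
\]
\item[(ii)] If $V$ is singular, then $\sqrt n\,(\bh-\bl)$ is not bounded in probability.
\end{itemize}

\hd{Proof:} Round $\|\thn-\theta_*\|$ up to an element $\delta_n$ of $\mathcal D_n$, and insert Lemma 3.2 into \eqref{stat}. See the Appendix. \pend

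\hd{Remarks 3.1}

\textbf{(a)} Several ingredients are borrowed. GGM99 and CL12 treat the threshold as a parameter, and our hypotheses parallel those of Theorem 5.1 of CL12. Theorem 2.1 of HP93 combines Chebyshev's inequality with Lemma 3.1. A union bound over dyadic scales is the usual peeling device (van der Vaart (1998), Section 5.8). Trimmed sums are written as differences of convex functions in optimization, for example by Liu, Pong and Takeda (2018). What we have not seen elsewhere is the use of Lemma 3.1 at a random scale, together with \eqref{stat}. This gives the rate and the limit law in one step.

\textbf{(b)} Global optimality of $\bh$ is used only for consistency. Inequality \eqref{stat} holds for any LS fit to its own $h$ best-fitting observations, that is, for any fixed point of the concentration step of RVD06. Theorem 3.2 therefore applies to every sequence of such fits with $\thn\to\theta_*$ in probability. \pend

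\section{Inference procedures}\label{s4}

To use Theorem 3.2 one has to verify (B3) and compute $H$. Write $c=\sqrt q$.

\hd{Theorem 4.1} Assume (B1) and (B2). Suppose that $r_*$ has a conditional density $f(u\mid x)$ that is continuous at $u=\pm c$, and bounded, uniformly in $x$, on a fixed neighborhood of these two points. Put $f_\pm=f(\pm c\mid x)$ and suppose $E(f_++f_-)>0$. Then (B3) holds with
\[
A=V_0-2c\,E[(f_++f_-)ww^\top],\qquad b=-E[(f_+-f_-)w],\qquad g=\frac{E(f_++f_-)}{2c}.
\]

\hd{Proof:} Integrate over $y$ before differentiating a second time. See the Appendix. \pend

\hd{Theorem 4.2} Assume (B1) and model \eqref{model}, with $e$ independent of $x$. Let $e$ have an even continuous density $f$ that is nonincreasing on $[0,\infty)$. Let $P(|e|\le c)=\alpha$, and suppose $f(u)<f(c)$ for $u>c$. Then (B2) and (B3) hold, with $\bl=\beta_0$, $b=0$ and
\[
V=2\kappa\,E(ww^\top),\qquad \kappa=\alpha-2cf(c).
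\]
If $\kappa>0$, then
\[
\sqrt n\,(\bh-\beta_0)\stackrel{d}{\longrightarrow}N\big(0,\,\sigma_{lts}^2\,[E(ww^\top)]^{-1}\big),\qquad \sigma_{lts}^2=\kappa^{-2}\int_{-c}^cu^2f(u)\,du .
\]

\hd{Proof:} See the Appendix. \pend

This is the classical variance of the LTS (compare RL87, V06 and C04). Formula \eqref{zuo} has $\alpha$ in place of $\kappa$. For standard normal errors $\int_{-c}^cu^2f(u)\,du=\kappa$, so $\sigma^2_{lts}=1/\kappa$, while \eqref{zuo} and Theorem 4.2 of Z22 give $\kappa/\alpha^2$. At $\alpha=3/4$ these are about $3.62$ and $0.49$.

\hd{Approximate $100(1-\gamma)\%$ confidence region} In the setting of Theorem 4.2, with $\kappa>0$ and $\sigma_{lts}$ known, the set
\[
\Big\{\beta:\ \sum_{i=1}^n\big(w_i^\top(\beta-\bh)\big)^2\le\sigma_{lts}^2\,F^{-1}_{\chi^2(p)}(1-\gamma)\Big\}
\]
covers $\beta_0$ with probability tending to $1-\gamma$.

\hd{The corrections are needed} The next result shows that changing the matrix in \eqref{zuo} is necessary, and that this change alone is not enough.

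\hd{Theorem 4.3} In model \eqref{model} let $p=2$, $\alpha=3/4$, $\beta_0=0$, and let $x\sim N(0,1)$ be independent of $e$. The hypotheses of Theorem 3.2 of Z22 hold in each of the following cases.
\begin{itemize}
\item[(i)] If $e\sim N(0,1)$, then \eqref{zuo} fails.
\item[(ii)] If $e$ is uniform on $[-1,1]$, then $O$ has infinitely many minimizers.
\item[(iii)] If $e$ has density $\frac38\min\{1,\exp(3-3|u|)\}$, then (B1)--(B3) hold, but $\sqrt n\,(\bh-\bl)$ is not bounded in probability.
\item[(iv)] For some even positive density of $e$, (B1) and (B2) hold and $O$ grows at least quadratically near $\bl$, but $\sqrt n\,(\bh-\bl)$ has no limit law.
\end{itemize}

\hd{Proof:} See the Appendix, which includes a check of (i) that does not use our other results. \pend

\section{Concluding remarks}\label{s5}

The usual obstacle in the asymptotics of the LTS is that the set of retained observations changes with $\beta$. With a free threshold, all of this dependence sits in the convex function $(r(\beta)^2-t)_+$. Convexity then supplies the uniformity that would otherwise come from entropy bounds, and only variances at fixed points have to be estimated.

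We have kept to the i.i.d.\ linear setting of Z22. The fixed designs of V06 and the dependent and nonlinear models of C04 and C08 are not covered. We have also not treated the estimation of $H$, which involves the residual density at $\pm c$, or the rate of convergence when $V$ is singular.

\section*{Appendix: Proofs}

Throughout, $v=(a,\tau)$ with $a\in\R^p$ and $\tau\in\R$. For a positive random $\rho_n$, the symbols $o_p(\rho_n)$ and $O_p(\rho_n)$ mean $\rho_no_p(1)$ and $\rho_nO_p(1)$.

\hd{Proof of Lemma 2.1}

The function $O_n(\beta)$ is the minimum of $n^{-1}\sum_{i\in S}r_i(\beta)^2$ over the finitely many $h$-subsets $S$. Each of these LS criteria attains its minimum, so $O_n$ does too.

Let $S$ index $h$ smallest squared residuals at $\bh$. Its LS criterion is at least $O_n$ everywhere and equals $O_n$ at $\bh$. Hence $\bh$ is an LS fit to $S$. In $L_n(\beta,t)=P_n\min\{r(\beta)^2,t\}-(1-\alpha_n)t$, bound the minimum by $r_i(\beta)^2$ for $i\in S$ and by $t$ for $i\notin S$. The terms in $t$ cancel, and the bound is exact at $\thn$. By the normal equations,
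\[
L_n(\thn+v)\le\frac1n\sum_{i\in S}r_i(\bh+a)^2=L_n(\thn)+\frac1n\sum_{i\in S}(w_i^\top a)^2\le L_n(\thn)+K_n\|v\|^2 .
\]
\pend

\hd{Proof of Lemma 2.2}

(i) We have $\|\psi\|\le1+2\sqrt q\,\|w\|$, and $PJ=\alpha$ because $r_*^2$ has no atoms. Also $m_\theta\le r(\beta)^2J+t(\alpha-J)$, with equality at $\theta_*$. By \eqref{max}, $O(\beta)\le P[r(\beta)^2J]$, with equality at $\bl$. So $\bl$ minimizes the finite quadratic $P[r(\beta)^2J]$, whose gradient at $\bl$ is $P\nabla$. Thus $P\nabla=0$.

(ii) The map $r\mapsto\min\{r^2,q\}$ is $2\sqrt q$-Lipschitz, and $m_\theta$ is $1$-Lipschitz in $t$. Hence $|R_v|/\|v\|\le2+4\sqrt q\,\|w\|$, which is square integrable. Off the null set $\{r_*^2=q\}$, the map $\theta\mapsto m_\theta$ is differentiable at $\theta_*$ with gradient $\psi$, so $R_v/\|v\|\to0$. Apply dominated convergence.

(iii) Up to an affine function of $v$, the function in question equals
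\[
\big[\|w\|^2\|v\|^2-(w^\top a)^2\big]+\big((r_*-w^\top a)^2-q-\tau\big)_+ .
\]
The first term is a nonnegative quadratic form, and the second is the positive part of a convex function. Both are convex. \pend

\hd{Proof of Theorem 3.1}

Almost surely $P_n\to P$ weakly, by the strong law applied to orthants with rational corners. Fix such a sample sequence. Suppose that $(\zeta_n,\beta_n)\to(\zeta,\beta)$ in $\R\times\R^p$ along a subsequence. Let $Q_n$ be the quantile function of $(\zeta_ny-w^\top\beta_n)^2$ under $P_n$, and $Q$ that of $(\zeta y-w^\top\beta)^2$ under $P$. By Slutsky's lemma these laws converge weakly. Equivalently, $Q_n\to Q$ at every continuity point of $Q$ (van der Vaart (1998), Lemma 21.2). Being nonnegative and monotone, the $Q_n$ are uniformly bounded on $(0,s_0]$ for any continuity point $s_0\in(\alpha,1)$. Bounded convergence and monotonicity give
\begin{equation}\label{quant}
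\int_0^{\alpha_n}Q_n\to\int_0^\alpha Q,\qquad\text{and}\qquad Q_n(\alpha_n)\to Q(\alpha)\ \text{ if $Q$ is continuous at $\alpha$}.
\end{equation}
Taking $\zeta_n=1$ shows that $O_n(\beta_n)\to O(\beta)$ whenever $\beta_n\to\beta$. In particular,
\begin{equation}\label{upper}
O_n(\bh)\le O_n(\bl)\to O(\bl).
\end{equation}

Suppose that $\|\bh\|\to\infty$ and $\bh/\|\bh\|\to u$ along a subsequence. Take $(\zeta_n,\beta_n)=(1,\bh)/\|\bh\|$ in \eqref{quant}. Then $O_n(\bh)/\|\bh\|^2\to\int_0^\alpha Q$, where $Q$ is the quantile function of $(w^\top u)^2$. This limit is positive by (B1), which contradicts \eqref{upper}.

So $\bh$ is bounded. By \eqref{upper} each of its limit points minimizes $O$, and therefore $\bh\to\bl$. By (B2), $Q_{\bl}$ is continuous at $\alpha$, so the second part of \eqref{quant} gives $\widehat t_n\to q$. \pend

\hd{Proof of Lemma 3.1}

Given $\ep>0$, choose $\eta\le1/2$ so that $\lambda$ changes by at most $\ep$ over distances up to $\eta$ in $C=[-3,3]^k$. Cut $C$ into finitely many cubes of diameter at most $\eta$. The largest value $\Delta_n$ of $|\lambda_n-\lambda|$ at their vertices is $o_p(1)$. A convex function on a cube is largest at a vertex, so $\lambda_n\le\lambda+\ep+\Delta_n$ on $C$. If $\|u\|\le2$ and $z$ is a vertex of a cube containing $u$, then $2z-u\in C$, and
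\[
\lambda_n(u)\ge2\lambda_n(z)-\lambda_n(2z-u)\ge\lambda(u)-3\ep-3\Delta_n .
\]
\pend

\hd{Proof of Lemma 3.2}

Fix $u$ and $\ep>0$. By Lemma 2.2(ii), $\rho(\eta):=\sup_{0<\delta\le\eta}\delta^{-2}PR_{\delta u}^2\to0$ as $\eta\to0$. Chebyshev's inequality and a union bound give
\[
\Pr\big(|(P_n-P)R_{\delta_nu}|>\ep\delta_n^2\big)\le\Pr(\delta_n>\eta)+\sum_{\delta\in\mathcal D_n,\ \delta\le\eta}\frac{\rho(\eta)}{\ep^2n\delta^2}
\le\Pr(\delta_n>\eta)+\frac{\rho(\eta)}{\ep^2}\sum_{j\ge0}4^{-j}.
\]
Letting $n\to\infty$ and then $\eta\to0$ shows that $(P_n-P)R_{\delta_nu}=o_p(\delta_n^2)$. Since $P\psi=0$, (B3) says that $PR_v=\frac12v^\top Hv+o(\|v\|^2)$. Hence $\delta_n^{-2}P_nR_{\delta_nu}\to\frac12u^\top Hu$ in probability for each $u$.

By Lemma 2.2(iii), $\lambda_n(u)=K_n\|u\|^2-\delta_n^{-2}P_nR_{\delta_nu}$ is convex, and $K_n\to P\|w\|^2$ by the law of large numbers. Lemma 3.1 now makes the convergence uniform. \pend

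\hd{Proof of Theorem 3.2}

Write $\thn-\theta_*=(a_n,\tau_n)=\delta_nu_n$, where $\delta_n$ is the least element of $\mathcal D_n$ with $\delta_n\ge\|\thn-\theta_*\|$. Then $\|u_n\|\le1$ and
\begin{equation}\label{scale}
\delta_n\le2\|a_n\|+2|\tau_n|+n^{-1/2}.
\end{equation}
By Theorem 3.1, $\delta_n\to0$, so Lemma 3.2 applies. With $Z_n=P_n\psi+(0,\alpha_n-\alpha)$, the definition of $R_v$ gives
\[
L_n(\theta_*+v)=L_n(\theta_*)+Z_n^\top v+P_nR_v .
\]
Use \eqref{stat} with the increment $\delta_nz$, where $\|z\|\le1$, and divide by $\delta_n^2$. Lemma 3.2 at the points $u_n+z$ and $u_n$ yields
\[
D_n^\top z+\tfrac12z^\top Hz\le K_n\|z\|^2+2\ep_n,\qquad D_n:=Z_n/\delta_n+Hu_n .
\]
Take $z$ of length $\eta\in(0,1]$ in the direction of $D_n$. Then $\|D_n\|\le(K_n+\|H\|)\eta+2\ep_n/\eta$. As $\eta$ is arbitrary, $D_n=o_p(1)$. Since $(\alpha_n-\alpha)/\delta_n\le n^{-1/2}$, this reads
\begin{align}
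Aa_n+b\tau_n+P_n\nabla&=o_p(\delta_n),\label{row1}\\
b^\top a_n-g\tau_n+P_n(\alpha-J)&=o_p(\delta_n).\label{row2}
\end{align}
Now $g>0$ and $P_n(\alpha-J)=O_p(n^{-1/2})$. Solving \eqref{row2} for $\tau_n$ and substituting in \eqref{scale} gives $\delta_n=O_p(\|a_n\|+n^{-1/2})$. Adding $b/g$ times \eqref{row2} to \eqref{row1}, we obtain
\begin{equation}\label{lin}
Va_n=P_n\xi+o_p(\|a_n\|+n^{-1/2}).
\end{equation}
By Lemma 2.2(i), $P\xi=0$ and $P[(J-\alpha)\nabla]=(1-\alpha)P\nabla=0$. So $\xi$ has covariance $\Gamma$, and $\sqrt n\,P_n\xi\to N(0,\Gamma)$ in distribution.

(i) If $V$ is nonsingular, \eqref{lin} gives $(1-o_p(1))\|a_n\|\le O_p(n^{-1/2})$. The remainder in \eqref{lin} is then $o_p(n^{-1/2})$, which proves the assertion.

(ii) Let $Vu=0$ with $u\ne0$. If $a_n=O_p(n^{-1/2})$, then \eqref{lin} gives $\sqrt n\,P_nu^\top\xi=o_p(1)$, so $u^\top\Gamma u=0$. But $u^\top\Gamma u\ge4P[r_*^2(w^\top u)^2J]>0$, because $P(r_*=0)=0$ and $P(w^\top u=0)<\alpha=PJ$. \pend

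This completes the proof of the main theorem. The remaining proofs concern Section~\ref{s4}.

\hd{Proof of Theorem 4.1}

No $r(\beta)^2$ has an atom, so the argument for Lemma 2.2(ii) applies at every $\theta=(\bl+a,s^2)$ with $s>0$. It shows that $L$ is differentiable there, with
\[
\partial_\beta L=-2E[w\,T_1(w^\top a,s)],\qquad \partial_tL=\alpha-E\,T_0(w^\top a,s),
\]
where $T_k(d,s)=\int_{d-s}^{d+s}(u-d)^kf(u\mid x)\,du$. By continuity of the density at $\pm c$, both $T_k$ are differentiable at $(0,c)$, with
\begin{align*}
\partial_dT_0&=f_+-f_-, & \partial_sT_0&=f_++f_-,\\
\partial_dT_1&=c(f_++f_-)-E(J\mid x), & \partial_sT_1&=c(f_+-f_-).
\end{align*}
Moreover $|T_k(d,s)-T_k(0,c)|\le C(|d|+|s-c|)$ for all $d$ and $0<s\le2c$, with $C$ independent of $x$. Near $(0,c)$ this follows from the bound on the density. Elsewhere it follows from $|T_0|\le1$ and $|T_1|\le2c$.

Since $E\|w\|^2<\infty$, dominated convergence shows that the gradient of $L$ is differentiable at $\theta_*$. Using $ds/dt=1/(2c)$, its derivative is the stated $H$. The gradient at $\theta_*$ is $P\psi=0$, so Taylor's theorem gives (B3). \pend

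\hd{Proof of Theorem 4.2}

The function $\ell(d)=E\min\{(e-d)^2,c^2\}$ is even, and
\[
\ell'(d)=2\int_0^cu\,[f(d-u)-f(d+u)]\,du .
\]
For $d>0$ the integrand is nonnegative. For $0<d<2c$ it is positive when $u$ is close to $c$, because then $|d-u|\le c<d+u$. Hence $\ell(d)>\ell(0)$ for all $d\ne0$. By \eqref{max},
\begin{equation}\label{fisher}
O(\beta_0+a)-O(\beta_0)\ge L(\beta_0+a,c^2)-L(\beta_0,c^2)=E[\ell(w^\top a)-\ell(0)],
\end{equation}
which is positive for $a\ne0$ by (B1). As $f$ is continuous and $f(c)>0$, (B2) holds with $\bl=\beta_0$. Now apply Theorem 4.1 with $f_\pm=f(c)$, and then Theorem 3.2. The matrix $E(ww^\top)$ is invertible by (B1). \pend

\hd{Proof of Theorem 4.3}

In every case $r(\beta)$ has a density that is positive on an open interval of full mass, which gives (A0) and (A2). The rank, moment and invertibility conditions hold because $x$ is Gaussian. Theorem 2.3 of Z22 also has conditions on a contaminated law, which serve its influence function. They hold for a point mass of weight less than $1/2$ at the origin. Indeed, $r(\beta)$ is symmetric about the residual of that point, so the atom lies strictly below the contaminated $3/4$-quantile.

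(i) This follows from Theorem 4.2. Here is an independent check. The choice of $\bh$ in Remarks 2.1 is regression equivariant. Its difference from the LS estimator is therefore a function of the design and the LS residuals. Given the design, this difference is independent of the LS estimator. Hence
\[
\big|E\exp(i\sqrt n\,u^\top\bh)\big|\le E\exp\big(-\tfrac12u^\top(P_nww^\top)^{-1}u\big)\to\exp(-\|u\|^2/2).
\]
So each coordinate of a normal limit has variance at least $1$, whereas \eqref{zuo} gives $\kappa/\alpha^2<1/2$.

(ii) Every $r(\beta)$ has density at most $1/2$, so $Q_\beta(s)\ge s^2$. Equality holds for all $s\le3/4$ when $\beta=(d,0)^\top$ and $|d|\le1/4$.

(iii) Theorem 4.2 applies with $c=1$ and $\kappa=0$. Thus $V=0$, and Theorem 3.2(ii) applies.

(iv) Let $\phi$ be the standard normal density, and let $c$, $\kappa$ and $\ell$ be its quantities from Theorem 4.2 and its proof. Let $\Omega$ be the set of even measurable $\omega$ with $|\omega|\le1$ and $\int_{|u|\le c}\omega\phi=\int_{|u|>c}\omega\phi=0$. It is a complete metric space in the $L^1(\phi)$ distance. For a small fixed $\ep>0$, consider the error densities $f_\omega=(1+\ep\omega)\phi$. All of them give mass $\alpha$ to $[-c,c]$.

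Under $f_\omega$ the function $\ell$ becomes $\ell+\ep k_\omega$, where $k_\omega(d)=\int\min\{(u-d)^2,c^2\}\,\omega(u)\phi(u)\,du$. The function $k_\omega$ is even and bounded, and has a Lipschitz derivative, with bounds independent of $\omega$. So $|k_\omega(d)-k_\omega(0)|\le C\min\{d^2,1\}$. On the other hand, $\ell''(0)=2\kappa>0$ and $\ell$ is nondecreasing on $[0,\infty)$, so $\ell(d)-\ell(0)\ge C'\min\{d^2,1\}$ with $C'>0$. For small $\ep$, \eqref{fisher} therefore gives (B2), $\bl=0$ and quadratic growth, for every $\omega$. We also take $\ep$ so small that $\kappa_\pm=\kappa\mp2\ep c\phi(c)$ are positive.

Let $\Omega_\pm$ consist of the $\omega\in\Omega$ that equal $\pm1$ near $c$. Both sets are dense. To see this, multiply a given $\omega$ by $1-\eta$, reset it on a sufficiently short symmetric neighborhood of $\{-c,c\}$, and restore the two integrals by adding constants of size at most $\eta$ on the rest of the two regions.

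Let $\pi_n(\omega)$ be the expected cosine of the first coordinate of $\sqrt n\,\bh$. It is continuous in $\omega$, because the law of the sample is continuous in total variation. Theorems 4.1 and 3.2 give
\[
\pi_n(\omega)\to\exp\big(-s(\omega)/(2\kappa_\pm^2)\big)\quad\text{for }\omega\in\Omega_\pm,
\]
where $s(\omega)=\int_{-c}^cu^2f_\omega(u)\,du$ is continuous and positive. If a limit law existed for every $\omega$, then $\pi_n$ would converge everywhere on $\Omega$. Since $\kappa_+\ne\kappa_-$, the limit would be continuous nowhere. This contradicts Baire's theorem that a pointwise limit of continuous real functions on a nonempty complete metric space has a point of continuity. \pend

\begin{thebibliography}{99}\small

\bibitem{AG82} Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} 10, 1100--1120.

\bibitem{B82} Butler, R. W. (1982). Nonparametric interval and point prediction using data trimmed by a Grubbs-type outlier rule. \emph{Ann. Statist.} 10, 197--204.

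\bibitem{CL12} Cator, E. A. and Lopuha\"a, H. P. (2012). Central limit theorem and influence function for the MCD estimators at general multivariate distributions. \emph{Bernoulli} 18, 520--551.

\bibitem{C04} \v{C}\'i\v{z}ek, P. (2004). Asymptotics of least trimmed squares regression. CentER Discussion Paper 2004-72, Tilburg University.

\bibitem{C08} \v{C}\'i\v{z}ek, P. (2008). General trimmed estimation: robust approach to nonlinear and limited dependent variable models. \emph{Econometric Theory} 24, 1500--1529.

\bibitem{GGM99} Garc\'ia-Escudero, L. A., Gordaliza, A. and Matr\'an, C. (1999). A central limit theorem for multivariate generalized trimmed $k$-means. \emph{Ann. Statist.} 27, 1061--1079.

\bibitem{HP93} Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

\bibitem{H94} H\"ossjer, O. (1994). Rank-based estimates in the linear model with high breakdown point. \emph{J. Amer. Statist. Assoc.} 89, 149--158.

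\bibitem{LPT18} Liu, T., Pong, T. K. and Takeda, A. (2018). A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection. arXiv:1804.07213.

\bibitem{P91} Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.

\bibitem{RU00} Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. \emph{J. Risk} 2(3), 21--41.

\bibitem{R84} Rousseeuw, P. J. (1984). Least median of squares regression. \emph{J. Amer. Statist. Assoc.} 79, 871--880.

\bibitem{RL87} Rousseeuw, P. J. and Leroy, A. M. (1987). \emph{Robust Regression and Outlier Detection}. Wiley, New York.

\bibitem{RVD06} Rousseeuw, P. J. and Van Driessen, K. (2006). Computing LTS regression for large data sets. \emph{Data Min. Knowl. Discov.} 12, 29--45.

\bibitem{vdV98} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

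\bibitem{V06} V\'i\v{s}ek, J. \'A. (2006a, b, c). The least trimmed squares. Part I: Consistency; Part II: $\sqrt n$-consistency; Part III: Asymptotic normality. \emph{Kybernetika} 42, 1--36, 181--202, 203--224.

\bibitem{Z22} Zuo, Y. (2022). Large sample behavior of the least trimmed squares estimator. arXiv:2210.06460.

\end{thebibliography}

\end{document}
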